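# Fair Primal Dual Splitting with Exactly One Inner Step Is an Accelerated Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair primal dual methods of Qu and Han move part of the smooth term into the dual subproblem. Their theory requires summable errors in that subproblem, while their experiments use one inner iteration. We ask what this truncation does. Suppose that the inner iteration is one gradient step, that it starts at the current primal point, and that the composite regularizer keeps its own multiplier. We prove that the fair Condat–Vũ, AFBA and PD3O methods then converge for every splitting of the smooth term, with no error criterion. The splitting ratio becomes a momentum parameter, and fair AFBA attains the optimal accelerated linear rate. All three choices matter. A warm start removes the acceleration, any fixed number m ≥ 2 of inner steps can produce a cycle, and an inner solver that also handles the regularizer can diverge for every fixed m.

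**Index Terms:** Image inverse problem, fair primal dual method, inexact splitting, Nesterov acceleration.

## I. Introduction

Recovering an image $x$ from noisy measurements $b\approx\Phi x$ is usually done by minimizing a data term together with regularizers. Two common models are the following.

- *Constrained total variation*, which combines the data term with a box constraint and the total variation of $x$.
- *Low-rank total variation*, in which a nuclear norm replaces the constraint.

Both have the form
$$\min_x\ \mathcal P(x):=f(x)+h(x)+g(Kx),\tag{1}$$
where $f$ is convex and $L$-smooth, $h$ and $g$ are convex, and $K$ is linear. The Condat–Vũ [2], [3], AFBA [4] and PD3O [5] methods solve (1) with a primal stepsize of order $1/L$.

Qu and Han [1] write $f=f_1+f_2$ and linearize only $f_1$. By Moreau's identity, their dual step is
$$\begin{aligned}z^{k+1}&=\arg\min_z\ g(Kz)+f_2(z)-\langle y^k,z\rangle+\tfrac\tau2\|z-\bar x^{k+1}\|^2,\\ y^{k+1}&=y^k+\tau(\bar x^{k+1}-z^{k+1}).\end{aligned}\tag{2}$$
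For fair AFBA they use the splitting and stepsizes
$$f_1=\delta f,\qquad f_2=(1-\delta)f,\qquad \sigma=\frac{0.9}{\delta L},\qquad \tau=\delta L.\tag{3}$$
They prove convergence when (2) is solved with summable errors. In their experiments one inner iteration does as well as twenty, and the number of outer iterations is smallest at an intermediate $\delta$. Subproblem (2) has condition number up to $1/\delta$, so for small $\delta$ one iteration is far from solving it. Does the truncated method converge, and what is the role of $\delta$?

Existing analyses of inexact splitting do not answer this question. They use decaying errors [6] or warm-started inner iterations [7]. A gradient step started at the other block's iterate appears in the proximal ADMM of Hong, Luo and Razaviyayn [8]. Their analysis concerns nonconvex problems and needs the penalty $\tau$ to exceed a multiple of the Lipschitz constant. The interesting regime of (3) is $\tau\ll L$.

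A second line of work accelerates primal dual methods by design [9]–[12]. The closest to ours is that of Sadiev, Condat and Richtárik [11]. Following Lan and Zhou [13], they give $f$ its own multiplier and update it by an exact Bregman step. If $f$ is $\mu$-strongly convex and $g^*$ is $\nu$-strongly convex, the methods in [9], [11] need $O(\sqrt{L/\mu}+\|K\|/\sqrt{\mu\nu})$ iterations per digit of accuracy. For nonsmooth $g$, the linear rates in [10]–[12] rest on spectral assumptions on $K$. Accelerated rates under quadratic growth are known for two-term problems [14] and, with restarts, for quadratic programs [15].

We show that truncating (2) produces acceleration by itself, provided it is done in one particular way.

- We take one gradient step from $\bar x^{k+1}$ (a *cold start*) and treat $g$ separately. The three fair methods then converge however small $\tau/L$ is (Theorem 2).
- For $g=0$, fair AFBA with (3) needs $O(1/\delta+\delta L/\mu)$ iterations per digit under quadratic growth, and this order is sharp. For general $g$ it attains the optimal order above, even when one of the two strong convexity assumptions is weakened to quadratic growth (Theorems 3 and 4).
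- A warm start gives no acceleration for any $\delta$. Two or more inner steps can destroy convergence, and so can leaving $g$ inside (2) (Theorems 4–6).

Section II collects notation. Section III presents the algorithm and its convergence properties, Section IV gives the counterexamples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

All spaces are Euclidean. The functions $f_1,f_2$ are convex and $L_1$-, $L_2$-smooth with $L_1,L_2>0$. The functions $h,g$ are proper, closed and convex. We assume that
$$\mathcal L(x,p)=f(x)+h(x)+\langle Kx,p\rangle-g^*(p)$$
has a saddle point. The saddle points form the set $\mathcal S=X^*\times P^*$. Here $X^*$ is the set of minimizers of $\mathcal P$, and $P^*$ is that of $\mathcal D(p):=(f+h)^*(-K^\top p)+g^*(p)$.

**Lemma 1.** If $\varphi$ is convex and $\ell$-smooth, then
$$\tfrac1{2\ell}\|\nabla\varphi(u')-\nabla\varphi(u)\|^2\le\varphi(u')-\varphi(u)-\langle\nabla\varphi(u),u'-u\rangle\le\tfrac\ell2\|u'-u\|^2.\tag{4}$$
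If also $\varphi\ge0$, then
$$\varphi(u+e)\le2\varphi(u)+\ell\|e\|^2.\tag{5}$$

Inequality (4) is standard [16]. Inequality (5) follows from (4) and $\|\nabla\varphi(u)\|^2\le2\ell\varphi(u)$.

For a sequence $u$ and a number $c>0$, put
$$\Delta u^k=u^k-u^{k-1},\qquad Mu^k=u^k+c\,\Delta u^k.$$
The operators $\Delta$ and $M$ commute.

**Lemma 2.** For any two sequences $u$ and $s$,
$$\langle Mu^k,Ms^k\rangle=\langle u^k,s^k\rangle+c\,\Delta\langle u,s\rangle^k+c(1+c)\langle\Delta u^k,\Delta s^k\rangle,\tag{6}$$
$$\sum_{j>k}\big(\|u^j\|^2+c^2\|\Delta u^j\|^2\big)\le c\|u^k\|^2+\sum_{j>k}\|Mu^j\|^2.\tag{7}$$
Moreover, $u^k=\frac c{1+c}u^{k-1}+\frac1{1+c}Mu^k$. Hence $u$ is bounded, or tends to zero, whenever $Mu$ does.

*Proof:* Expanding both sides gives (6). Summing (6) with $s=u$ gives (7). ∎

## III. Algorithm and Convergence Properties

### A. The one-step fair primal dual method

We remove $g\circ K$ from (2) and give it a multiplier $p$, as in [11]. The remaining objective in (2) is $(L_2+\tau)$-smooth. We apply one gradient step to it, starting at $\bar x^{k+1}$.

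**Algorithm 1.** Choose $x^0,y^0,p^0$ and $\sigma,\tau,\eta>0$. For $k\ge0$, compute
$$\begin{aligned}
\hat x^{k+1}&=\operatorname{Prox}_{\sigma h}\big(x^k-\sigma(\nabla f_1(x^k)+y^k+K^\top p^k)\big),\\
\bar x^{k+1}&=\text{Iteration I},\\
z^{k+1}&=\bar x^{k+1}-\tfrac1{L_2+\tau}\big(\nabla f_2(\bar x^{k+1})-y^k\big),\\
y^{k+1}&=y^k+\tau(\bar x^{k+1}-z^{k+1}),\\
p^{k+1}&=\operatorname{Prox}_{\eta g^*}(p^k+\eta K\bar x^{k+1}),\\
x^{k+1}&=\text{Iteration II}.
\end{aligned}$$

Table I specifies the three variants, with $\gamma:=\sigma(\tau+\eta\|K\|^2)$. None of its conditions involves $L_2$.

**Table I. Iterations and stepsize conditions**

| | Iteration I | Iteration II | Condition |
|---|---|---|---|
| Condat–Vũ | $2\hat x^{k+1}-x^k$ | $\hat x^{k+1}$ | $\gamma+\sigma L_1/2<1$ |
| AFBA | $\hat x^{k+1}$ | $\hat x^{k+1}-\sigma(\Delta y^{k+1}+K^\top\Delta p^{k+1})$ | $\gamma<1,\ \sigma L_1<2$ |
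| PD3O | $2\hat x^{k+1}-x^k+\sigma(\nabla f_1(x^k)-\nabla f_1(\hat x^{k+1}))$ | $\hat x^{k+1}$ | $\gamma<1,\ \sigma L_1<2$ |

From now on $c:=L_2/\tau$. Eliminating $z$ from the algorithm gives
$$My^k=\nabla f_2(\bar x^k)=:Y^k.\tag{8}$$
Thus $y^k$ is an exponential moving average of gradients.

**Remark 1.** When $g=0$ we take $K=0$ and $p^k=0$. Algorithm 1 is then the fair method of [1] with (2) truncated after one step. The inner starting point is not specified in [1], so we make no claim about the code used there.

The inexact algorithm of [1] also adds the inner residual to $y^{k+1}$, so that $y^{k+1}=\nabla f_2(z^{k+1})$. We omit this correction because it is unstable under truncation. For AFBA with (3), $h=0$ and $f(x)=Lx^2/4$, it makes the trace of the iteration matrix tend to $-\infty$ as $\delta\to0$.

**Remark 2.** Let $h=g=0$, $f(x)=\frac12\langle x,Hx\rangle$ and $W=I-0.9H/L$. Appendix D shows that AFBA with (3) satisfies
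$$x^{k+1}=W\big(x^k+(1-\delta)W(x^k-x^{k-1})\big).\tag{9}$$
This is Nesterov's method with momentum $(1-\delta)W$.

**Remark 3.** If $f_2(x)=\frac12\|\Phi x-b\|^2$ and $y^0$ lies in the range of $\Phi^\top$, then (8) is the usual dualization of the data term [17] in other variables. The proofs below do not require $f_2$ to be quadratic.

*Normalization.* Fix $(x^*,p^*)\in\mathcal S$ and translate $(x^*,\nabla f_2(x^*),p^*)$ to the origin. Subtract from $f_1,f_2,h,g^*$ their supporting affine functions there, with respective slopes
$$\nabla f_1(x^*),\qquad \nabla f_2(x^*),\qquad -\nabla f(x^*)-K^\top p^*,\qquad Kx^*.$$
The algorithm is unchanged. The four functions and their conjugates are now nonnegative and vanish at $0$, and $\min\mathcal P=\min\mathcal D=0$.

Next use the variables $x/\sqrt\sigma$, $\sqrt\sigma\,y$ and $p/\sqrt\eta$. This makes $\sigma=\eta=1$ and preserves $c$ and $\gamma$. It multiplies $\tau$, $L_1$, $L_2$ and primal growth constants by $\sigma$, and dual growth constants by $\eta$.

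In these coordinates put
$$w=(y,p),\quad Bw=y+K^\top p,\quad \|w\|_\tau^2=\|y\|^2/\tau+\|p\|^2,\quad \mathbf v=(x,w),\quad\|\mathbf v\|^2=\|x\|^2+\|w\|_\tau^2.$$
By Cauchy–Schwarz, $\|Bw\|^2\le\gamma\|w\|_\tau^2$. With $G^k=\nabla f_1(x^k)$, there are $a^k\in\partial h(\hat x^k)$ and $r^k\in\partial g^*(p^k)$ such that
$$\hat x^k=x^{k-1}-G^{k-1}-Bw^{k-1}-a^k,\qquad(\Delta y^k/\tau,\Delta p^k)=B^\top\bar x^k-(z^k,r^k).\tag{10}$$
Let $k'=k$ for PD3O and $k'=k-1$ otherwise. Define
$$\pi^k=\langle a^k,\hat x^k\rangle+\langle r^k,p^k\rangle+\langle G^{k'},x^{k'}-G^{k'}/L_1\rangle,\qquad \psi^k=f_2(\bar x^k)-\frac{\|Y^k\|^2}{2L_2}.$$
A subscript $M$ or $\Delta$ on a quadratic expression means that this operator is applied to every sequence in it. By monotonicity and (4), $\psi^k$ and each of the three terms of $\pi^k$ and of $\pi_\Delta^k$ are nonnegative.

**Theorem 1.** Under the conditions of Table I, let $d^k,\tilde d^k\ge0$ be the quadratic expressions defined in Appendix A, and put $V^k=d_M^k+c(\pi^k+\psi^k)$. Then for $k\ge2$,
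$$V^k+\tilde d_M^k+\pi^k+c(1+c)\pi_\Delta^k+\langle Y^k,\bar x^k\rangle\le V^{k-1}.\tag{11}$$

*Proof:* See Appendix A. ∎

The idea is to apply the usual descent identity to $M\mathbf v$ in place of $\mathbf v$. The operator $M$ acts as a Zames–Falb multiplier, in the spirit of [18]. Potentials like $\psi$ are familiar from optimized gradient methods [19].

**Theorem 2.** Under the conditions of Table I, $(x^k,p^k)$ converges to a saddle point $(x^\infty,p^\infty)$, and $y^k\to\nabla f_2(x^\infty)$. For every $(x^*,p^*)\in\mathcal S$, the average $(x_N,p_N)$ of $(\hat x^k,p^k)_{k=1}^N$ satisfies
$$\mathcal L(x_N,p^*)-\mathcal L(x^*,p_N)=O(1/N).$$

*Proof:* See Appendix B. ∎

### B. Accelerated linear convergence

**Theorem 3.** Consider the AFBA variant with $\gamma\le0.9$, $\sigma L_1\le1$, $c\ge1$ and $y^0=\nabla f_2(x^0)$. Assume one of the following.

(a) $g^*$ is $\nu$-strongly convex, and $\mathcal P-\min\mathcal P\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$ at the points $\hat x^k$. Put
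$$\Theta=c+\frac1{\eta\nu}+\frac1{\sigma\mu}\Big(1+\frac1{(c\eta\nu)^2}\Big).$$

(b) $f_1$ is $\mu$-strongly convex, and $\mathcal D-\min\mathcal D\ge\frac\nu2\operatorname{dist}(\cdot,P^*)^2$ at the points $p^k$. Put
$$\Theta=c+\frac1{\sigma\mu}+\frac1{\eta\nu}\Big(1+\frac1{(c\sigma\mu)^2}\Big).$$

Then there is an absolute constant $C$ such that, for $k\ge1$,
$$\frac{\|x^k-x^\infty\|^2}\sigma+\frac{\|p^k-p^\infty\|^2}\eta\le Cc^4R_0^2\;2^{-k/(C\Theta)},\tag{12}$$
where $R_0^2=\operatorname{dist}(x^0,X^*)^2/\sigma+\operatorname{dist}(p^0,P^*)^2/\eta$.

*Proof:* See Appendix C. ∎

**Corollary 1.** Let $g=0$, let $\mathcal P$ have quadratic growth as in (a), and put $\kappa=L/\mu$. With the parameters (3), $\delta\le1/2$ and $y^0=\nabla f_2(x^0)$, estimate (12) holds with
$$\Theta=\frac1\delta+\frac{\delta\kappa}{0.9}.$$
For $\kappa\ge4$, the choice $\delta=\kappa^{-1/2}$ gives $\Theta=O(\sqrt\kappa)$.

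*Proof:* Here $c=(1-\delta)/\delta$, and $g^*$ is $\nu$-strongly convex for every $\nu$. Let $\nu\to\infty$ in (a). ∎

This bound first decreases and then increases with $\delta$, like the iteration counts reported in [1].

**Corollary 2.** Let $L\ge\mu$ and $\Lambda=\sqrt{L/\mu+\|K\|^2/(\mu\nu)}$. In case (a) take $f_1=0$. In case (b), for $\mu$-strongly convex $f$, take $f_1=\frac\mu2\|\cdot\|^2$. Set
$$L_1=\mu,\quad L_2=L,\quad \sigma=\frac1{2\mu\Lambda},\quad\tau=\frac L\Lambda,\quad\eta=\frac1{\nu\Lambda}.$$
Then the left side of (12) is at most $\varepsilon R_0^2$ after $O(\Lambda\log(2\Lambda/\varepsilon))$ iterations. Each iteration uses one gradient of $f$.

*Proof:* We have $\gamma=1/2$, $\sigma L_1\le1/2$, $c=\Lambda$ and $\Theta\le8\Lambda$. ∎

The factor $\Lambda$ is optimal even when $f$ and $g^*$ are both strongly convex [16], [20]. Case (b) allows both $h$ and $g$ to be nonsmooth, and it needs no rank condition on $K$.

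## IV. Counterexamples

We now change the inner solver in three ways. Throughout this section we use fair AFBA with the parameters (3).

### A. A warm start

**Theorem 4.** Let $h=g=0$ and $f(x)=\mu x^2/2$ on $\mathbb R$, with $\kappa=L/\mu>1$.

(i) For $1/\kappa\le\delta<1$, the iteration matrix of Algorithm 1 has spectral radius at least $1-2\min\{\delta,1/(\delta\kappa)\}$.

(ii) If the inner gradient step starts at $z^k$ instead of $\bar x^{k+1}$, the spectral radius exceeds $1-1/\kappa$ for every $\delta\in(0,1)$.

*Proof:* See Appendix D. ∎

Part (i) shows that the order of $\Theta$ in Corollary 1 is sharp. By part (ii), a warm start needs order $\kappa$ iterations per digit where a cold start needs order $\sqrt\kappa$.

### B. More inner steps

For $K=I$, let FAFBA($m$) be the fair AFBA method in which $m$ cold-started proximal gradient steps are applied to the whole of (2):
$$\begin{aligned}
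z_0&=\hat x^{k+1}=\operatorname{Prox}_{\sigma h}\big(x^k-\sigma(y^k+\nabla f_1(x^k))\big),\\
z_{j+1}&=\operatorname{Prox}_{g/L}\big(z_j-\tfrac1L(\nabla f_2(z_j)+\tau(z_j-z_0)-y^k)\big),\qquad 0\le j<m,\\
y^{k+1}&=y^k+\tau(z_0-z_m),\qquad x^{k+1}=\hat x^{k+1}-\sigma\Delta y^{k+1}.
\end{aligned}\tag{13}$$
When $g=0$, Theorem 2 shows that FAFBA(1) converges for every $\delta$. The exact method also converges [1]. No number of steps in between has this property.

**Theorem 5.** For every $m\ge2$ there is $\delta_m>0$ such that the following holds for all $\delta\in(0,\delta_m)$. There is a solvable problem on $\mathbb R^4$, with $f$ convex and $1$-smooth, $h$ the indicator of a plane and $g=0$, on which FAFBA($m$) has a nonconstant periodic orbit.

*Proof:* See Appendix E. ∎

The function $f$ in this example is not quadratic. The orbit is driven by the signed area between the inner trajectory and its chord. A single inner step encloses no area.

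### C. The regularizer inside the inner solver

**Theorem 6.** Let $m\ge1$ and $0<\delta<1/(4.4m^2)$. There are a convex $1$-smooth quadratic $f$ on $\mathbb R^2$ and indicators $h,g$ of two lines through the origin for which FAFBA($m$) has an unbounded orbit.

*Proof:* See Appendix F. ∎

For $m=1$ this range contains $\delta=0.2$. Theorems 5 and 6 are consistent with [1], whose convergence theorem assumes summable errors.

## V. Conclusion

A single cold-started gradient step on the smooth part of the fair dual subproblem preserves convergence for every splitting ratio, and it turns that ratio into a momentum parameter. Warm starting, taking more inner steps and treating the regularizer in the inner loop each lose one of these two properties. Our analysis does not cover fair PDFP, the fourth variant in [1]. The linear rate is proved only for AFBA, and we have not determined the exact thresholds on $\delta$ in Theorems 5 and 6.

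## Appendix A. Proof of Theorem 1

Define the quadratic forms
$$Q(u,w)=\tfrac12\|u\|^2-\langle u,Bw\rangle+\tfrac12\|w\|_\tau^2,$$
$$R(e,G,w)=\tfrac12\|e\|^2+\langle G,e\rangle+\|G\|^2/L_1+\tfrac12\big(\|w\|_\tau^2-\|Bw\|^2\big).$$
Let $u=x$ for Condat–Vũ and $u=x-G$ for PD3O. The expressions in Theorem 1 are as follows.

- Condat–Vũ: $d^k=Q(x^k,w^k)$ and $\tilde d^k=Q(\Delta x^k,\Delta w^k)+\langle G^{k-1},\Delta x^k\rangle+\|G^{k-1}\|^2/L_1$.
- AFBA: $d^k=\frac12\|\mathbf v^k\|^2$ and $\tilde d^k=R(\hat x^k-x^{k-1},G^{k-1},\Delta w^k)$.
- PD3O: $d^k=Q(u^k,w^k)$ and $\tilde d^k=R(\Delta u^k-B\Delta w^k,G^k,\Delta w^k)$.

Since $\|Bw\|^2\le\gamma\|w\|_\tau^2$, Table I makes each form positive definite in its displayed arguments. We first show that
$$\Delta d^k+\tilde d^k+\pi^k+\langle y^k,z^k\rangle=0.\tag{14}$$

**Case: Condat–Vũ and PD3O.** Here $\bar x^k=x^k+\Delta u^k$, and (10) becomes
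$$\Delta u^k-B\Delta w^k=-(a^k+G^{k'}+Bw^k),\qquad(\Delta y^k/\tau,\Delta p^k)-B^\top\Delta u^k=B^\top x^k-(z^k,r^k).$$
Pair the first equation with $x^k$ and the second with $w^k$, and add. This gives
$$\Delta d^k+Q(\Delta u^k,\Delta w^k)+\langle x^k-u^k,\Delta u^k-B\Delta w^k\rangle=-\langle a^k+G^{k'},x^k\rangle-\langle r^k,p^k\rangle-\langle y^k,z^k\rangle,$$
which rearranges to (14) in both cases.

**Case: AFBA.** Here $\Delta x^k=-(a^k+G^{k-1}+Bw^k)$ and $\hat x^k-x^k=B\Delta w^k$. Pair the first equation with $\hat x^k$, using
$$2\langle\Delta x^k,\hat x^k\rangle=\|x^k\|^2-\|x^{k-1}\|^2+\|\hat x^k-x^{k-1}\|^2-\|B\Delta w^k\|^2.$$
Adding the second equation of (10), paired with $w^k$, gives (14).

This derivation uses only (10) and Iterations I and II, with $G$ regarded as a given sequence. These relations are linear with constant coefficients. They therefore hold for $k\ge2$ after $M$ is applied to every sequence. By (8),
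$$\Delta d_M^k+\tilde d_M^k+\pi_M^k+\langle Y^k,Mz^k\rangle=0.\tag{15}$$
Identity (6) gives $\pi_M^k=\pi^k+c\Delta\pi^k+c(1+c)\pi_\Delta^k$.

It remains to bound the last term of (15). Since $Mz^k=M\bar x^k-\frac c{L_2}\Delta Y^k$,
$$\langle Y^k,Mz^k\rangle=\langle Y^k,\bar x^k\rangle+c\Big(\langle Y^k,\Delta\bar x^k\rangle-\frac{\|Y^k\|^2-\|Y^{k-1}\|^2+\|\Delta Y^k\|^2}{2L_2}\Big).$$
By (4), $\langle Y^k,\Delta\bar x^k\rangle\ge f_2(\bar x^k)-f_2(\bar x^{k-1})+\|\Delta Y^k\|^2/(2L_2)$. Hence
$$\langle Y^k,Mz^k\rangle\ge\langle Y^k,\bar x^k\rangle+c\Delta\psi^k.$$
Substitution into (15) proves (11). ∎

## Appendix B. Proof of Theorem 2

By (11), $d_M^k$ is bounded, and $\tilde d_M^k$, $\pi^k$ and $\langle Y^k,\bar x^k\rangle$ are summable. Positive definiteness shows that $MG$ and $M\Delta\mathbf v$ are square summable and that $M\mathbf v$ is bounded. By Lemma 2, $\mathbf v$ is bounded, and $G$ and $\Delta\mathbf v$ are square summable. So are $\hat x-x$, $\bar x-x$ and $Y-y$.

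Let $(x^\infty,y^\infty,p^\infty)$ be a cluster point of $\mathbf v$. Pass to the limit in (8) and (10), using that subdifferentials have closed graphs. We get $y^\infty=\nabla f_2(x^\infty)$ and $(x^\infty,p^\infty)\in\mathcal S$.

Now normalize at this saddle point. Then $V^k\to0$ along a subsequence. Since $V^k$ is nonincreasing, $V^k\to0$. Together with $MG^k\to0$ this gives $M\mathbf v^k\to0$, and Lemma 2 gives $\mathbf v^k\to0$.

After normalization at any $(x^*,p^*)$, the gap at $(\hat x^k,p^k)$ equals $f(\hat x^k)+h(\hat x^k)+g^*(p^k)$. We have
$$h(\hat x^k)+g^*(p^k)+f_1(x^{k'})\le\pi^k+\|G^{k'}\|^2/L_1,\qquad f_2(\bar x^k)\le\langle Y^k,\bar x^k\rangle.$$
By (5) and the square summability above, the gaps are summable. Convexity gives the rate. ∎

## Appendix C. Proof of Theorem 3

Normalize at an arbitrary saddle point, so that $\sigma=\eta=1$. The symbol $\lesssim$ hides absolute constants. With $\xi=\hat x=\bar x$, the iteration satisfies
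$$\Delta x^j=-(a^j+G^{j-1}+Bw^j),\qquad\Delta p^j=K\xi^j-r^j,\qquad\xi^j=x^j+B\Delta w^j.\tag{16}$$
Define
$$\rho^j=\langle a^j,\xi^j\rangle+\langle r^j,p^j\rangle+\langle G^{j-1},x^{j-1}\rangle+f_2(\xi^j)+f_2^*(y^j),$$
$$E^j=\|\mathbf v^j\|^2+c^2\|\Delta\mathbf v^j\|^2+c\rho^j.$$
Every term is nonnegative. The value $f_2^*(y^j)$ is finite because $y^j$ is a convex combination of gradients of $f_2$. We also have $V^j\le E^j$ and $\|G^{j-1}\|^2\le\|G^{j-1}\|^2/L_1\le\rho^j$.

Fix $k\ge1$ and write $E=E^k$. All sums run over $j>k$, and omitted superscripts are $j$.

**Step 1: consequences of (11).** For $j\ge k$ we have $\|M\mathbf v^j\|^2\le2V^k$. Lemma 2 therefore gives
$$\|\mathbf v^j\|^2\le2E\qquad(j\ge k).\tag{17}$$
Since $\gamma\le0.9$ and $L_1\le1$, we have $\tilde d_M^j\gtrsim\|M\Delta\mathbf v^j\|^2+\|MG^{j-1}\|^2/L_1$. Moreover, $\langle Y,\xi\rangle=f_2(\xi)+f_2^*(Y)$, and convexity gives $(1+c)f_2^*(y^j)\le cf_2^*(y^{j-1})+f_2^*(Y^j)$. Sum (11) and apply (7) to $\Delta\mathbf v^j$ and to $G^{j-1}/\sqrt{L_1}$. The result is
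$$\sum\Big(\rho+\langle Y,\xi\rangle+\|\Delta\mathbf v\|^2+c^2\|\Delta^2\mathbf v\|^2+c^2\pi_\Delta+\frac{c^2}{L_1}\|\Delta G^{j-1}\|^2\Big)\lesssim E.\tag{18}$$
Since $\|Y\|^2/\tau\le c\langle Y,\xi\rangle$, inequality (7) also gives
$$\sum\big(\|y\|^2+c^2\|\Delta y\|^2\big)/\tau\le2cE.\tag{19}$$

**Step 2: primal and dual increments are comparable.** We claim that
$$\sum\|\Delta x\|^2\lesssim\sum\|\Delta p\|^2+E/c,\qquad\sum\|\Delta p\|^2\lesssim\sum\|\Delta x\|^2+E/c.\tag{20}$$
Pair the first equation of (16) with $\Delta\xi$ and use the other two equations. This gives
$$\|\Delta\xi\|^2-\|\Delta p\|^2=\langle\Delta y,\xi\rangle-\langle a,\Delta\xi\rangle+\langle r,\Delta p\rangle-\Delta\langle Bw,\xi\rangle-\langle G^{j-1}+B\Delta w^{j-1},\Delta\xi\rangle.\tag{21}$$

For the first term on the right, (8) and $\xi=z+\Delta y/\tau$ give
$$c\langle\Delta y,\xi\rangle=\langle Y,\xi\rangle-\langle y,z\rangle-\langle y,\Delta y\rangle/\tau.$$
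By (14), (17) and (18), $|\sum\langle y,z\rangle|\lesssim E$. The identity $2\langle y,\Delta y\rangle=\Delta\|y\|^2+\|\Delta y\|^2$ gives the same bound for $\sum\langle y,\Delta y\rangle/\tau$. Thus $|\sum\langle\Delta y,\xi\rangle|\lesssim E/c$.

The other terms telescope up to the following errors:
$$0\le\langle a,\Delta\xi\rangle-\Delta h(\xi)\le\pi_\Delta,\qquad 0\le\langle r,\Delta p\rangle-\Delta g^*(p)\le\pi_\Delta,$$
$$\big|\langle G^{j-1}+B\Delta w^{j-1},\Delta\xi\rangle-\Delta f_1(\xi)\big|\le\tfrac12\|\Delta\xi\|^2+2\|\Delta w^{j-1}\|_\tau\|\Delta\xi\|.$$
The first line follows from the subgradient inequality. The second follows from (4) at $\xi^{j-1}$ and from $\|G^{j-1}-\nabla f_1(\xi^{j-1})\|\le\|\Delta w^{j-1}\|_\tau$.

For the boundary terms, (5) and $Bw=-\Delta x-a-G^{j-1}$ give
$$h(\xi)+g^*(p)+f_1(\xi)+|\langle Bw,\xi\rangle|\lesssim\rho+\|\Delta\mathbf v\|\big(\|\mathbf v\|+\|\Delta\mathbf v\|\big).$$
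The right side is $\lesssim E/c$ at $j=k$ and tends to zero as $j\to\infty$.

Put $S_\xi^2=\sum\|\Delta\xi\|^2$ and $S_p^2=\sum\|\Delta p\|^2$. By (19), $\sum\|\Delta w^{j-1}\|_\tau^2\le S_p^2+3E/c$. Summing (21) therefore yields
$$|S_\xi^2-S_p^2|\le\tfrac12S_\xi^2+CS_\xi\big(S_p+\sqrt{E/c}\big)+CE/c.$$
Young's inequality gives $S_\xi^2\lesssim S_p^2+E/c$ and $S_p^2\lesssim S_\xi^2+E/c$. Finally, $\sum\|\Delta\xi-\Delta x\|^2\lesssim E/c^2$ by (16) and (18). This proves (20).

**Step 3: growth.** In case (a), $\pi\ge\nu\|p\|^2$ and $\pi_\Delta\ge\nu\|\Delta p\|^2$, so
$$\sum(\|p\|^2+c^2\|\Delta p\|^2)\lesssim E/\nu.$$
The function $g$ is $1/\nu$-smooth and $K\xi=r+\Delta p$. By (5),
$$\mathcal P(\xi)\lesssim\rho+\|\Delta\mathbf v\|^2+\|\Delta p\|^2/\nu.$$
Hence $\sum\mathcal P(\xi)\lesssim(1+(c\nu)^{-2})E$.

In case (b), $\mu\|x^{j-1}\|^2\le\rho^j$ and $\mu\|\Delta x^{j-1}\|^2\le\pi_\Delta^j+\|\Delta G^{j-1}\|^2/L_1$, so
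$$\sum(\|x\|^2+c^2\|\Delta x\|^2)\lesssim E/\mu.$$
The function $f_1^*$ is $1/\mu$-smooth and $-K^\top p=a+y+G^{j-1}+\Delta x$. By (5),
$$\mathcal D(p)\le g^*(p)+h^*(a)+f_2^*(y)+f_1^*(G^{j-1}+\Delta x)\le2\rho+\|\Delta x\|^2/\mu.$$
Hence $\sum\mathcal D(p)\lesssim(1+(c\mu)^{-2})E$.

Put $s=(x,p)$. In either case, the growth assumption and (18)–(20) give
$$\sum\big(\operatorname{dist}(s,\mathcal S)^2+\|y\|^2/\tau+c^2\|\Delta\mathbf v\|^2+c\rho\big)\lesssim\Theta E.\tag{22}$$

**Step 4: changing the reference point.** Let $s'=(x',p')$ be another saddle point. Since $\mathcal P(x')=0$, both $f_i$ vanish at $x'$, and so do their gradients. Normalizing at $s'$ therefore leaves $y$ unchanged and replaces $\rho$ by
$$\rho-\langle a+G^{j-1}+Bw,x'\rangle+\langle K\xi-r,p'\rangle=\rho+\langle\Delta s,s'\rangle.$$
For each $j$, take $s'$ to be the projection of $s^j$ onto $\mathcal S$. Then
$$c\langle\Delta s,s'\rangle\le c\langle\Delta s,s\rangle+c^2\|\Delta s\|^2+\operatorname{dist}(s,\mathcal S)^2.$$
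By (17) and (18), $\sum\langle\Delta s,s\rangle\lesssim E$. Let $\mathcal E^j$ be the infimum of $E^j$ over all reference saddle points. Since our original reference point was arbitrary, (22) implies
$$\sum_{j>k}\mathcal E^j\le C\Theta\,\mathcal E^k\qquad(k\ge1).$$

Put $J=\lceil2C\Theta\rceil$. For every $k\ge1$, some $j\in(k,k+J]$ satisfies $\mathcal E^j\le\mathcal E^k/2$. By (17), $\|\mathbf v^i-\mathbf v^\infty\|^2\le8\mathcal E^j$ for all $i\ge j$. Consequently,
$$\|\mathbf v^k-\mathbf v^\infty\|^2\le16\,\mathcal E^1\,2^{-k/J}.$$

To bound $\mathcal E^1$, normalize at the saddle point nearest to $(x^0,p^0)$. Since $\tau\le1$ and $L_2=c\tau$, we have $\|\mathbf v^0\|\lesssim cR_0$. The proximal maps are nonexpansive and fix $0$. Hence $\mathbf v^1$, $\xi^1$, $a^1$ and $r^1$ have norms $\lesssim cR_0$. Also,
$$f_2(\xi^1)+f_2^*(y^1)\lesssim L_2(\|x^0\|^2+\|\xi^1\|^2)\lesssim c^3R_0^2.$$
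Thus $\mathcal E^1\lesssim c^4R_0^2$, and (12) follows. ∎

## Appendix D. Proof of Theorem 4

Put $t=0.9/\kappa$ and $\beta=1-\delta$.

(i) With $u=\sigma y$, the iteration is
$$u^{k+1}=\beta(1-t)(u^k+tx^k),\qquad x^{k+1}=(1-t)x^k-u^{k+1}.$$
Its trace is $(1-t)+\beta(1-t)^2$ and its determinant is $\beta(1-t)^2$. The Cayley–Hamilton theorem, applied on each eigenspace of $H$, gives (9).

The spectral radius is at least $\sqrt\beta(1-t)\ge1-\delta-t\ge1-2\delta$. For the eigenvalues $q_1,q_2$, the numbers $1-q_1$ and $1-q_2$ have product $t$ and sum at least $\delta$. One of them therefore has modulus at most $2t/\delta$. This gives the other bound.

(ii) With a warm start, the iteration is equivalent to
$$y^{k+1}=\beta\mu z^k+L_2\Delta z^{k+1},\quad x^{k+1}=z^{k+1}+(\tfrac1\tau-\sigma)\Delta y^{k+1},\quad x^{k+1}=(1-t)x^k-\sigma y^{k+1}.$$
Try $z^k=(1-\epsilon)^k$. The first two equations give $x^k=X(\epsilon)(1-\epsilon)^k$, where $X$ is continuous on $(0,1)$ and $X(1/\kappa)=1$. The third becomes
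$$(t-\epsilon)X(\epsilon)+\sigma L_2(1/\kappa-\epsilon)=0.$$
The left side is positive at $\epsilon=t$ and negative at $\epsilon=1/\kappa$. Hence there is an eigenvalue in $(1-1/\kappa,\,1-t)$. ∎

## Appendix E. Proof of Theorem 5

We prescribe the gradients along an orbit and then interpolate, following [21]. Orbits on roots of unity were used for the heavy-ball method in [22].

Take $L=1$ and $\gamma=0.9$. Identify $\mathbb R^4$ with $\mathbb C^2$, with inner product $\operatorname{Re}[a,b]$, where $[a,b]=\bar a_1b_1+\bar a_2b_2$. Let $h$ be the indicator of $U=\mathbb C\times\{0\}$.

**Step 1: a planar trajectory.** On $\mathbb C$, let
$$\varphi(e)=\tfrac12(\operatorname{Re}e-1)^2+\tfrac32(\operatorname{Im}e-1)^2,\qquad n_j=(1-2^{-j})+\mathrm i(1-4^{-j}).$$
Then $n_0=0$ and $n_{j+1}=\operatorname{Prox}_\varphi(n_j)$. For $j\ge1$, the slopes $\operatorname{Im}n_j/\operatorname{Re}n_j=1+2^{-j}$ are strictly decreasing.

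Put $b_j=n_j$ for $j<m$ and $b_m=\gamma n_m$. Let $e_j=\operatorname{Prox}_\varphi(b_j)$ and $\ell_j=b_j-e_j=\nabla\varphi(e_j)$. The points $b_j$ are distinct, and hence so are the points $e_j$. Strict convexity gives
$$\varphi(e_j)-\varphi(e_i)>\operatorname{Re}\big(\bar\ell_i(e_j-e_i)\big)\qquad(i\ne j).\tag{23}$$
Since $m\ge2$ and the slopes decrease,
$$\mathcal A:=\sum_{j<m}\operatorname{Im}(\ell_j\bar e_j)=\sum_{j<m}\operatorname{Im}(n_j\bar n_{j+1})>0.$$

**Step 2: a rotating orbit.** Let $\omega=2\pi/N$ for a large integer $N$, and put $q=\exp(\mathrm i\omega)$ and $D=1-1/q$. For real $\lambda$ set
$$t_j=\lambda-\ell_j\bar e_j,\qquad Z=(1+D)\sum_{j<m}t_j+Dt_m.$$
Then $\operatorname{Im}Z=\lambda(m+1)\sin\omega-\mathcal A+O(\omega)$, where the remainder does not depend on $\lambda$. Choose $\lambda$ so that $\operatorname{Im}Z=0$. As $\omega\to0$, we have $\lambda\omega\to\mathcal A/(m+1)$ and $Z\sim m\lambda>0$.

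Define $\epsilon>0$ by $\gamma\epsilon^2Z=|D|^2$, so that $\epsilon^2\lambda^2=O(\omega)$. Put $F_j=(\epsilon t_j,\ell_j)$ for $0\le j\le m$.

We seek an orbit $\hat x^k=q^k\xi$, $x^k=q^kx$, $\sigma y^k=q^ku$, with inner iterates $q^kz_j$. We prescribe $\nabla f(q^kz_j)=q^kF_j$ for $j<m$, and $\nabla f(q^kx)=q^kF_m$. Then (13) becomes the linear system
$$\begin{aligned}
&z_0=\xi,\qquad z_{j+1}=z_j-(1-\delta)F_j-\delta(z_j-\xi)+\frac{\delta u}{\gamma q},\\
&Du=\gamma(\xi-z_m),\qquad x=\xi-Du,\qquad q\xi=\operatorname{Proj}_U(x-u-\gamma F_m).
\end{aligned}\tag{24}$$
At $\delta=0$ this system is nonsingular, because $q\ne1$. Its last equation reduces to $\xi_2=0$ and $|D|^2\xi_1=\gamma\epsilon Z$. Thus $\xi=(1/\epsilon,0)$.

Put $\zeta_j=z_j-F_j$ for $j<m$ and $\zeta_m=x-F_m$. At $\delta=0$ we have $\zeta_j=(1/\epsilon+O(\epsilon\lambda),\,e_j)$, and hence
$$\Gamma_{ij}:=[F_i,\zeta_j]=\lambda+\bar\ell_i(e_j-e_i)+O(\omega).$$

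**Step 3: interpolation.** We claim that, for large $N$,
$$\varphi(e_j)-\varphi(e_i)>\operatorname{Re}(q^l\Gamma_{ij}-\Gamma_{ii})\qquad\text{whenever }(j,q^l)\ne(i,1).\tag{25}$$
For $i\ne j$, the right side is at most
$$|\Gamma_{ij}|-\operatorname{Re}\Gamma_{ii}=\operatorname{Re}\big(\bar\ell_i(e_j-e_i)\big)+O(\omega),$$
so (23) applies. For $i=j$, the right side equals $-\frac\lambda2|q^l-1|^2+O(\omega)|q^l-1|$. This is negative for large $N$, since $\lambda|q^l-1|\ge\lambda|q-1|\to\mathcal A/(m+1)$.

Fix such an $N$ and the corresponding vectors $F_j$. The solution of (24) is continuous in $\delta$ near $0$. The finitely many strict inequalities (25) therefore persist for $0<\delta<\delta_m$, with some $\delta_m>0$. For such $\delta$, define
$$\Psi(\zeta)=\max_{i,l}\big\{\varphi(e_i)+\operatorname{Re}[q^lF_i,\zeta-q^l\zeta_i]\big\}.$$
By (25), $q^lF_j\in\partial\Psi(q^l\zeta_j)$ for all $j$ and $l$.

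Let $f(x)=\min_\zeta\{\Psi(\zeta)+\frac12\|x-\zeta\|^2\}$. This function is convex and $1$-smooth, and $\nabla f(q^l(\zeta_j+F_j))=q^lF_j$, as prescribed. It is invariant under multiplication by $q$, so by convexity $0\in U$ minimizes it. The solution of (24) is thus a nonconstant $N$-periodic orbit on a solvable problem. ∎

## Appendix F. Proof of Theorem 6

Take $L=1$, $\gamma=0.9$, $\beta=1-\delta$ and $\theta=-1/(2m)$. For small $\phi>0$, let $h$ and $g$ be the indicators of $\mathbb R(1,\phi)$ and $\mathbb R(1,0)$, and let
$$f(x)=\tfrac\ell2(\theta\phi x_1+x_2)^2,\qquad\ell=(1+\theta^2\phi^2)^{-1}.$$
Iteration (13) is linear. We seek a complex solution $\hat x^k=q^k(1,\phi)$, $x^k=q^kx$, $y^k=q^ky$ with $|q|>1$. Put $D=1-1/q$ and $b=\beta\ell$.

For $j\ge1$ the inner amplitudes are $z_j=(1+e_j,0)$, where $e_0=0$ and
$$e_{j+1}=be_j+(1-D)y_1-b\theta\phi^2(\theta+\mathbf 1_{j=0}).$$
The dual update reads $Dy=\delta(-e_m,\phi)$. With $S=\sum_{j<m}b^j$, it gives
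$$y_1=\phi^2\,\frac{\delta(Sb\theta^2+b^m\theta)}{D+\delta S(1-D)},\qquad y_2=\frac{\delta\phi}D,\qquad x=\big(1-\sigma Dy_1,\ (1-\gamma)\phi\big).$$
The primal step requires $Dx+\sigma y+\gamma(1-D)\nabla f(x)$ to be orthogonal to $(1,\phi)$, that is,
$$D(x_1+\phi x_2)+\sigma y_1+\frac{\gamma\phi^2}D+\gamma(1-D)\ell\phi^2(\theta+1)(\theta x_1+1-\gamma)=0.$$

Substitute $D=\phi\zeta$ and multiply by $\zeta/\phi$. The resulting equation is analytic near $(\zeta,\phi)=(\mathrm i\sqrt\gamma,0)$ and has the form
$$\zeta^2+\gamma+\Xi\phi\zeta+O(\phi^2)=0,\qquad \Xi=\sigma\Big(\beta\theta^2+\frac{\beta^m\theta}{S_0}\Big)+\gamma(\theta+1)(\theta+1-\gamma),$$
where $S_0=\sum_{j<m}\beta^j\le m$. The implicit function theorem gives a root $\zeta=\mathrm i\sqrt\gamma-\Xi\phi/2+O(\phi^2)$. For this root,
$$|q|^{-2}=|1-D|^2=1+(\Xi+\gamma)\phi^2+O(\phi^3).$$
Since $\beta^m+\delta S_0=1$ and $\gamma=\sigma\delta$,
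$$\frac{\Xi+\gamma}\sigma=\theta^2+\Big(\frac1{S_0}+0.1\delta\Big)\theta+1.1\delta\le-\frac1{4m^2}+1.1\delta<0.$$
Thus $|q|>1$ for small $\phi$. The real or the imaginary part of this solution is an unbounded orbit. ∎
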